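# What Approximate EM Learns in Collective Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Collective graphical models (CGMs) are commonly fitted by MAP-EM, which replaces the posterior mean of the hidden counts by the solution of a convex program. The replacement is expected to be harmless for large populations. We ask which model MAP-EM converges to, and show that it is generally the wrong one. From exact counts of a stationary population with transition matrix $P$ and time reversal $P^*$, it learns
$$P^\sharp=P\big(I+\sqrt{I-P^*P}\big)^{-1}$$
as the population size $M$ and the number of snapshots $T$ grow, at any relative rate. This map has an explicit inverse, which restores consistency. For a generic population that starts away from equilibrium, MAP-EM is consistent exactly when $T=o(M)$. The inconsistency persists under Poisson noise and on arbitrary trees. Our formula reproduces, to within 0.01, all 25 entries of a badly biased estimate reported in the recent literature.

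## 1. Introduction

Sheldon et al. (2013) proposed a fast way to learn a model of individuals from counts of a population. In their motivating example, each of $M$ birds follows the same Markov chain, and surveys record how many birds occupy each location at each time. The EM algorithm needs the expected number of birds that made each move. Their algorithm, MAP-EM, substitutes the maximizer of a convex relaxation obtained from Stirling's formula. In their experiments it recovered four migration parameters to within 1%.

The relaxation becomes relatively more accurate as $M$ grows, which suggests that MAP-EM should be reliable for large populations. There is reason for doubt, however. Average counts reveal only the single-variable marginals. Any further information about dependence lies in the fluctuations of the counts. These contribute $O(1)$ per snapshot to the log-likelihood, and so do parameter-dependent terms that the relaxation discards. It is therefore natural to ask *what MAP-EM learns from unlimited data*.

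Our first contribution is an answer in closed form for exact observations. From any positive initialization, MAP-EM learns
$$P^\sharp=\tfrac12P+\tfrac18PP^*P+\tfrac1{16}P(P^*P)^2+\tfrac5{128}P(P^*P)^3+\cdots.$$
The coefficients are the distribution of the time $\tau$ at which a simple random walk first reaches $+1$. In one step of the learned model, a bird takes $\tau$ steps of the true model, alternately forward and backward in time. Weak correlations are halved, and impossible moves acquire positive probability. One matrix inversion removes the error.

Our second contribution is to determine when the error appears. An initial transient protects the algorithm only while $T=o(M)$, so extending a survey can turn a consistent estimate into an inconsistent one. For fixed $M$, weak correlations are multiplied by $M/(2M-1)$. Their bias is thus zero for one individual and increases with the population.

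Our last contribution concerns Poisson noise. With repeated populations on any tree, MAP-EM has no fixed point near the truth if some two observed variables are dependent. We identify the limiting objective and a change to the M step that makes its minimizer consistent. We also prove inconsistency for a single long noisy time series.

## 2. Related Work

CGMs are due to Sheldon & Dietterich (2011). Sun et al. (2015) and Vilnis et al. (2015) developed faster solvers for the relaxation of Sheldon et al. (2013), and Bernstein et al. (2017) used it within EM for private learning. Singh et al. (2022) analyzed the analogous algorithm for hidden Markov models as coordinate descent, and showed that it reduces to Baum–Welch when $M=1$.

The closest work is that of Mascherpa et al. (2025), who reach the exact-observation form of MAP-EM through inverse optimal transport. They prove that the fitting problem is convex and that the iteration converges to an optimum. On long time series they observe numerically that the error levels off and is smallest for two individuals. They attribute this to insufficient excitation near stationarity. We show that the plateau is a deterministic and invertible distortion of $P$. We know of no earlier result that identifies this limit.

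Maximizing over missing data has long been known to be capable of causing inconsistency (Neyman & Scott, 1948; Little & Rubin, 1983). The MAP-EM objective is a saddlepoint approximation (Daniels, 1954) without its determinant. Goodman (2022) bounds the error of such estimators when the mean identifies the parameters and the number of replicates is fixed. Our setting satisfies neither condition. The correction in Theorem 5 is the classical determinant, which is also the normalizer of a Gaussian approximation to the counts (Liu et al., 2014).

Consistent estimators of a Markov chain from counts are already available, through conditional least squares (Van der Plas, 1983) and the method of moments (Bernstein & Sheldon, 2016). The failure studied here therefore belongs to the algorithm and not to the data.

## 3. Problem Statement

**Aggregate Data.** Let $G=(V,E)$ be a tree whose variables take values in $[L]$, with $L\ge2$. A *model* is a distribution on $[L]^V$ that factorizes over $G$. We use edge marginals as coordinates, so the models form a convex set.

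A population consists of $M$ independent draws from the true model $p$, and $\mathbf n_i$ is its table of counts at node $i$. For each $i$ in a set $U$ we observe either $\mathbf y_i=\mathbf n_i$, or independent counts $y_i(x)\sim\mathrm{Pois}(\alpha n_i(x))$ with $\alpha$ known. The normalized observation $z$ is $\mathbf y/M$ or $\mathbf y/(\alpha M)$, respectively. We consider two designs.

- *Replicates.* We observe $T$ independent populations, and $z_t$ comes from the $t$th.
- *Series.* We observe one population at times $1,\dots,T+1$. Individuals follow an irreducible aperiodic transition matrix $P$, and $z_t$ comes from time $t$.

**MAP-EM.** Write $D$ for Kullback–Leibler divergence. After the substitution $\mathbf n=M\rho$, division by $-M$, and removal of constants, program (8) of Sheldon et al. (2013) for a model $q$ becomes
$$J(q;z)=\min_\rho\Big\{D(\rho\|q)+\sum_{i\in U}\ell(z_i,\rho_i)\Big\}.\tag{1}$$
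For Poisson noise, $\ell(u,v)=\alpha\sum_x[u_x\log(u_x/v_x)-u_x+v_x]$. For exact observations, $\ell(u,v)$ is $0$ if $u=v$ and $\infty$ otherwise. We may let $\rho$ range over all distributions, since replacing it by the model with the same edge marginals cannot increase the objective.

The E step solves (1) for each population. The M step averages the resulting edge marginals over the replicates, or over time for a series. For replicates, the two steps are coordinate descent for
$$F(q)=\frac1T\sum_{t=1}^TJ(q;z_t).$$

**Moments.** Let $\chi(\mathbf x)$ stack the indicator vectors of the observed variables. For exact observations, delete one redundant coordinate per node from $\chi$ and $z$, and put $s=0$. For Poisson noise, put $s=1/\alpha$. Define
$$m(q)=\mathbb E_q\chi,\qquad \Gamma(q)=\mathrm{Cov}_q\,\chi+s\,\mathrm{diag}\,m(q),\qquad \Psi(q)=\mathrm{tr}\big(\Gamma(q)^{-1}\Gamma(p)\big).$$
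Then $z$ has mean $m(p)$ and covariance $\Gamma(p)/M$. The matrix $\Gamma(q)$ is positive definite when $q$ is positive.

Limits of random quantities are in probability, and bars denote averages over $t$. Constants $c,C>0$ and $\gamma<1$ never depend on $M$ or $T$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

**Two Estimates.** The first describes the relaxation near the mean.

**Lemma 1.** *Let $q$ range over a compact set of positive models, let $h$ be a unit direction in the space of models, and put $w=z-m(q)$. The following hold uniformly in $q$, $h$ and $z$.*

*(a) $J(q;z)=\frac12w^\top\Gamma(q)^{-1}w+O(|w|^3)$, and $J(q;z)\ge c\min(|w|^2,1)$.*

*(b) $\partial_hJ=-\mathbb E_\rho[\partial_h\log q]$, where $\rho$ solves (1). This derivative is bounded, and equals $-(\partial_hm)^\top\Gamma(q)^{-1}w+O(|w|^2)$.*

*(c) If $\partial_hm=0$, then $\partial_hJ=\frac12w^\top\partial_h(\Gamma^{-1})w+C_{q,h}(w)+O(|w|^4)$, where $C_{q,h}$ is a cubic form with bounded coefficients.*

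*Proof.* As a function of $\log q$, the quantity $-J$ is the conjugate of a closed, strictly convex function of $\rho$ with bounded domain. It is therefore continuously differentiable, with gradient the optimal $\rho$. This gives the first formula in (b) and its boundedness.

Let $\psi(\lambda)=\lambda$ for exact observations, and $\psi(\lambda)=\alpha(e^{\lambda/\alpha}-1)$ coordinatewise for Poisson noise. Put $K_q(\lambda)=\log\mathbb E_qe^{\langle\psi(\lambda),\chi\rangle}$. The sum in (1) is at least $\langle\lambda,z\rangle-\mathbb E_\rho\langle\psi(\lambda),\chi\rangle$, so the Gibbs variational principle gives
$$J(q;z)\ge\langle\lambda,z\rangle-K_q(\lambda),\quad\text{with equality if }\nabla K_q(\lambda)=z.\tag{2}$$
Equality is attained by $\rho\propto q\,e^{\langle\psi(\lambda),\chi\rangle}$.

We have $\nabla K_q(0)=m(q)$ and $\nabla^2K_q(0)=\Gamma(q)$. By the implicit function theorem, $J(q;m(q)+w)$ is analytic in $(q,w)$ for $|w|$ below some $\delta>0$. Its expansion in $w$ begins with $\frac12w^\top\Gamma(q)^{-1}w$. Taylor's theorem now proves all the claims for $|w|<\delta$.

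For $|w|\ge\delta$, the expansions hold because $\partial_hJ$ is bounded and $0\le J\le C(1+|w|^2)$. The lower bound extends by convexity of $J$ in $z$. □

The second estimate describes the fluctuations $\xi_t=\sqrt M(z_t-\mathbb Ez_t)$.

**Lemma 2.** *In either design, for $2\le r\le8$, joint cumulants of coordinates of $\xi_{t_1},\dots,\xi_{t_r}$ are $O(M^{1-r/2}\gamma^{\max t_j-\min t_j})$. Consequently, any monomial in $\xi_t$ of degree at most four has bounded mean, and its average over $t$ has variance $O(1/T)$.*

*Proof.* The process $\xi$ is $M^{-1/2}$ times a sum of $M$ i.i.d. centered terms. For Poisson noise, this is seen by giving each individual an independent $\mathrm{Pois}(\alpha)$ number of detections at each observed node. This accounts for the power of $M$.

Cumulants that involve different replicates vanish. For a series, split the times at their largest gap. Moments factor across the gap up to a geometrically small error, and cumulants involving two independent groups vanish.

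Finally, the covariance of a monomial in $\xi_t$ with one in $\xi_u$ is a sum of products of cumulants, each containing a factor that involves both times. It is therefore $O(\gamma^{|t-u|})$. □

## 4. Exact Observations

**Reduction to One Table.** Suppose that every node is observed exactly. For tree models, $D(\rho\|q)$ is a sum of edge divergences and node terms, and the node terms are now fixed. The E step therefore separates over edges.

Let $\Pi(a,b)$ be the set of nonnegative $L\times L$ tables with margins $a$ and $b$. Let $S(q;a,b)$ minimize $D(\rho\|q)$ over $\rho\in\Pi(a,b)$. In both designs MAP-EM becomes
$$q^{k+1}=\frac1T\sum_{t=1}^TS(q^k;a_t,b_t).\tag{3}$$
For replicates, (3) runs separately on each edge, and $a_t,b_t$ are the normalized counts at its endpoints. For a series, $a_t,b_t$ are the normalized counts at times $t,t+1$, and the transition matrix is $q^k$ with its rows normalized. Row scaling does not affect $S$.

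In this section, $z_t=(a_t,b_t)$, and $p,J,F,\Gamma,\Psi$ refer to the two-node tree. Lemma 2 still applies. For a series, $p=\mathrm{diag}(\mu)P$, where $\mu$ is the stationary distribution. The function $F$ is convex and lower semicontinuous, because $D$ is jointly so. We fix a positive $q^0$ and let $\hat q$ be any limit point of (3).

**The Limit.** Let $p$ have positive margins $a,b$, and put $P(x,y)=p(x,y)/a(x)$ and $P^*(y,x)=p(x,y)/b(y)$. We define $Q,Q^*$ from any table $q$ in the same way. Call $p$ *connected* if its nonzero entries form a connected bipartite graph on the rows and columns. This includes every irreducible chain with positive diagonal. Define
$$P^\sharp=P\big(I+\sqrt{I-P^*P}\big)^{-1}=\sum_{j\ge0}c_jP(P^*P)^j,\qquad c_j=\frac{1}{(j+1)2^{2j+1}}\binom{2j}{j},\tag{4}$$
and $p^\sharp=\mathrm{diag}(a)P^\sharp$. The expansion uses the first-passage generating function $\sum_jc_j\sigma^{2j+1}=\sigma/(1+\sqrt{1-\sigma^2})$ (Feller, 1968, Ch. XI). Since $\sum_jc_j=1$, we have $p^\sharp\in\Pi(a,b)$. If $p$ is connected, then $P^*P$ is irreducible with positive diagonal, so $p^\sharp$ is positive.

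**Theorem 1.** *Let $p$ be connected, and consider replicates or a stationary series. As $M$, $T$ and $k/M$ tend to infinity,*
$$|q^k-p^\sharp|=O_P\big(T^{-1/2}+M^{-1}+\sqrt{M/k}\big).$$
*Moreover, $|\hat q-p^\sharp|=O_P(T^{-1/2}+M^{-1})$, and*
$$2\hat Q\,(I+\hat Q^*\hat Q)^{-1}=P+O_P(T^{-1/2}+M^{-1}).\tag{5}$$
*We have $P^\sharp=P$ if and only if all rows of $P$ are equal.*

The proof needs two lemmas. The first is an instance of the alternating minimization argument of Csiszár & Tusnády (1984); see also Mascherpa et al. (2025).

**Lemma 3.** *For $k\ge1$ and every probability table $q$, we have $q^k\in\Pi(\bar a,\bar b)$ and $F(q^k)\le F(q)+k^{-1}\log(1/\min q^0)$. Hence $\hat q$ minimizes $F$. It is also a fixed point of (3).*

*Proof.* The margins are clear from (3). For any probability tables $\sigma_t$ and $u$,
$$\frac1T\sum_tD(\sigma_t\|u)=\frac1T\sum_tD(\sigma_t\|\bar\sigma)+D(\bar\sigma\|u).\tag{6}$$
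Thus a step of (3) from $u$ to $u'$ decreases $F$ by at least $D(u'\|u)$. In particular, minimizers are fixed points.

Suppose $F(q)<\infty$, and put $\sigma_t=S(q;z_t)$ and $\rho_t=S(q^k;z_t)$. The Pythagorean inequality for projection onto a convex set (Csiszár, 1975) states that
$$D(\sigma_t\|q^k)\ge D(\sigma_t\|\rho_t)+D(\rho_t\|q^k).$$
Average over $t$. By (6), the left side is at most $F(q)+D(\bar\sigma\|q^k)$. By convexity, the right side is at least $D(\bar\sigma\|q^{k+1})+F(q^k)$. Summing over iterations and using the monotonicity of $F(q^k)$ gives the bound. □

For a square matrix $B$ with $\|B\|<1$, write $\Sigma_B=\begin{pmatrix}I&B\\B^\top&I\end{pmatrix}$ and $B^\sharp=B(I+\sqrt{I-B^\top B})^{-1}$.

**Lemma 4.** *If $\|A\|,\|B\|<1$, then*
$$\mathrm{tr}(\Sigma_B^{-1}\Sigma_A)\ge\mathrm{tr}(\Sigma_{A^\sharp}^{-1}\Sigma_A)+\tfrac12\|B-A^\sharp\|_F^2.$$

*Proof.* A singular value $\sigma$ of $A$ corresponds to the singular value $\beta=\sigma/(1+\sqrt{1-\sigma^2})$ of $A^\sharp$, and
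$$\frac1{1+\beta^2}\begin{pmatrix}1&\beta\\\beta&1\end{pmatrix}^2=\begin{pmatrix}1&\sigma\\\sigma&1\end{pmatrix}.$$
By the singular value decomposition, $\Sigma_A=\Sigma_{A^\sharp}\Lambda\Sigma_{A^\sharp}$ for a block diagonal matrix $\Lambda\succeq I/2$. The difference $H=\Sigma_B-\Sigma_{A^\sharp}$ has zero diagonal blocks. Therefore
$$\mathrm{tr}(\Sigma_B^{-1}\Sigma_A)=\mathrm{tr}\big(\Lambda(\Sigma_B-H)\Sigma_B^{-1}(\Sigma_B-H)\big)=\mathrm{tr}\,\Lambda+\mathrm{tr}(\Lambda H\Sigma_B^{-1}H).$$
Since $\Sigma_B\preceq2I$, the last term is at least $\frac14\|H\|_F^2=\frac12\|B-A^\sharp\|_F^2$. It vanishes at $B=A^\sharp$. □

*Proof of Theorem 1.* Choose orthonormal bases for the mean-zero functions in $L^2(a)$ and $L^2(b)$. For $q\in\Pi(a,b)$, let $B$ be the matrix of $Q$ between these spaces. The map $q\mapsto B$ is affine and injective, and in these bases $\Gamma(q)=\Sigma_B$. The change of basis does not affect $\Psi$.

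Let $A$ correspond to $p$, so that $A^\sharp$ corresponds to $p^\sharp$. If $\|A\|=1$, some nonconstant function of the column would equal a function of the row almost surely, contradicting connectedness. Hence $\|A\|<1$. It follows that $A^\sharp=A$ only when $A=0$, which proves the last assertion. Lemma 4 gives, for positive $q\in\Pi(a,b)$,
$$\Psi(q)\ge\Psi(p^\sharp)+c|q-p^\sharp|^2.\tag{7}$$

Put $\varepsilon=T^{-1/2}+M^{-1}$ and $\Delta=\bar a\bar b^\top-ab^\top=O_P((MT)^{-1/2})$. On the affine hull of $\Pi(a,b)$, define the convex function
$$\tilde F(q)=2MF(q+\Delta),$$
with value $\infty$ if $q+\Delta$ has a negative entry. The table $q+\Delta$ has margins $\bar z$, so Lemma 1 applies with $w_t=z_t-\bar z=(\xi_t-\bar\xi)/\sqrt M$. By Lemma 2, the third moments of $\xi_t$ are $O(M^{-1/2})$, and
$$\frac MT\sum_tw_tw_t^\top=\Gamma(p)+O_P(\varepsilon),\qquad\frac MT\sum_tw_t^{\otimes3}=O_P(\varepsilon),\qquad\frac MT\sum_t|w_t|^4=O_P(\varepsilon).$$

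Fix a closed ball $\mathcal B$ of positive tables in $\Pi(a,b)$ centered at $p^\sharp$. Lemma 1(c) gives $\nabla\tilde F=\nabla\Psi+O_P(\varepsilon)$ uniformly on $\mathcal B$. With (7), this yields
$$\tilde F(q)-\tilde F(p^\sharp)\ge c|q-p^\sharp|^2-O_P(\varepsilon)|q-p^\sharp|,\qquad q\in\mathcal B.\tag{8}$$

We finish with a standard convexity argument (cf. Pollard, 1991). By Lemma 3, the left side of (8) is at most $CM/k$ at $q=q^k-\Delta$. By convexity, the same bound holds along the segment joining that point to $p^\sharp$. With probability tending to one, (8) prevents this segment from reaching the boundary of $\mathcal B$. Applying (8) at its endpoint gives the first bound. For $\hat q$, replace $CM/k$ by zero.

Finally, the left side of (5) is a smooth function of $\hat q$ near $p^\sharp$. It equals $P$ at $p^\sharp$, because $\sigma=2\beta/(1+\beta^2)$. □

**Populations Away from Equilibrium.** Now let the series start from an arbitrary distribution $\mu_1$, and put $\mu_t=\mu_1P^{t-1}$. The evolving mean counts can identify $P$ on their own. They compete with the fluctuations, which favor $P^\sharp$.

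**Theorem 2.** *Let $p$ be connected, and let $M,T\to\infty$.*

*(a) If $T/M\to\infty$, then $\hat Q\to P^\sharp$.*

*(b) If $T/M\to0$, $P$ is positive, and the $\mu_t$ span $\mathbb R^L$, then $\hat Q\to P$.*

*(c) If $\liminf T/M>0$ and $P$ is positive with rows not all equal, then $\Pr(|\hat Q-P|>\delta)\to1$ for some $\delta>0$.*

*Proof.* Put $m_t=\mathbb Ez_t=m(p)+O(\gamma^t)$. By Lemma 2, $\bar z-m(p)=O_P(T^{-1}+(MT)^{-1/2})$. For positive $q\in\Pi(\mu,\mu)$, define $W(q)=\sum_{t\ge1}J(q;m_t)$. By Lemma 1(a), the terms are $O(\gamma^{2t})$ locally uniformly, so $W$ is continuous. With $\Delta$ and $\tilde F$ as before, we claim that
$$T\,F(q+\Delta)=W(q)+\frac T{2M}\Psi(q)+o_P(1+T/M),\tag{9}$$
uniformly on compact sets of positive tables.

Fix $t_0$. The function $J(q;\cdot)$ is finite, convex and lower semicontinuous on a polytope, and hence continuous. By Lemma 1(b), $J$ is also Lipschitz in $q$, uniformly in $z$. The first $t_0$ terms of $TF(q+\Delta)$ therefore converge uniformly to those of $W(q)$.

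For $t>t_0$, write $w_t=\xi_t/\sqrt M+v_t$ with $v_t=m_t-\bar z$. Then
$$V:=\sum_{t_0<t\le T}|v_t|^2\le C\gamma^{2t_0}+o_P(1).$$
Apply Lemma 1(a). Since $\mathbb E\xi_t\xi_t^\top\to\Gamma(p)$, the terms quadratic in $\xi_t$ sum to $\frac T{2M}(\Psi(q)+o_P(1))$. By Cauchy–Schwarz, the other quadratic terms sum to $O_P(V+\sqrt{VT/M})$. The cubic remainders sum to $O(V)+O_P(TM^{-3/2})$. Letting $t_0$ grow proves (9).

In case (a), (9) says that $\tilde F\to\Psi$ locally uniformly. The claim follows from (7) and the convexity argument above.

For positive $P$, the chain rule gives
$$J(q;m_t)-J(p;m_t)=\min_{\rho\in\Pi(\mu_t,\mu_{t+1})}D\big(\rho\,\|\,\mathrm{diag}(\mu_t)Q\big).\tag{10}$$
This is nonnegative, and vanishes exactly when $\mu_tQ=\mu_tP$. Under the spanning assumption, $p$ is the unique minimizer of $W$. Case (b) follows from (9) and convexity.

For (c), put $q_\theta=p+\theta(p^\sharp-p)$. The function $\Psi$ is convex on the positive part of $\Pi(\mu,\mu)$, because $\Gamma$ is affine there. So (7) gives $\Psi(q_\theta)\le\Psi(p)-c\theta$. Taking $\rho=\mathrm{diag}(\mu_t)P$ shows that (10) is $O(\theta^2)$ at $q_\theta$, and it is also $O(\gamma^{2t})$. Hence $W(q_\theta)-W(p)=O(\theta^2\log(1/\theta))$.

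Since $M/T$ is bounded, we can fix $\theta$ small enough that (9) gives
$$\tilde F(q_\theta)\le\tilde F(p)-c\theta/2+o_P(1).$$
On a small enough neighborhood of $p$, the inequality $W\ge W(p)$ and the continuity of $\Psi$ give $\tilde F\ge\tilde F(p)-c\theta/4-o_P(1)$. With probability tending to one, that neighborhood contains no minimizer. The margins of $\hat q$ converge to $\mu$, so $\hat Q$ stays away from $P$. □

**Small Populations.** The error is already present with two individuals.

**Theorem 3.** *Fix $M$ and positive margins $a,b$, and put $p_0=ab^\top$. Consider replicates or a stationary series, with $T\to\infty$. For $p\in\Pi(a,b)$ near $p_0$, the estimate $\hat q$ converges to*
$$q_M(p)=p_0+\frac M{2M-1}(p-p_0)+O_M(|p-p_0|^2).$$
*If $M\ge2$, then $\hat q$ is inconsistent for Lebesgue-almost every $p\in\Pi(a,b)$.*

*Proof.* The observation $z=(\hat a,\hat b)$ takes finitely many values. For each, $S(q;z)$ is a row and column scaling of $q$. It is analytic in positive $q$, by the implicit function theorem applied after deleting empty rows and columns. Define $\mathcal S(q,p)=\mathbb E_pS(q;z)\in\Pi(a,b)$. Since $S(p_0;z)=\hat a\hat b^\top$,
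$$\mathcal S(p_0,p)=p_0+(p-p_0)/M.$$

Let $H$ have zero margins, and put $C_u=\mathrm{diag}(u)-uu^\top$. The derivative of $S(\cdot;z)$ at $p_0$ in direction $H$ has zero margins and entries of the form
$$\hat a(x)\hat b(y)\big[H(x,y)/p_0(x,y)+f(x)+g(y)\big].$$
It therefore equals $C_{\hat a}(H/p_0)C_{\hat b}$, with entrywise division. Under $p_0$, the vectors $\hat a,\hat b$ are independent, and $\mathbb EC_{\hat a}=(1-1/M)C_a$. Since $C_a(H/p_0)C_b=H$, the derivative of $\mathcal S$ in $q$ at $(p_0,p_0)$ is multiplication by $(1-1/M)^2$.

The implicit function theorem gives an analytic solution $q_M(p)$ of $\mathcal S(q,p)=q$, whose derivative at $p_0$ is
$$\frac{1/M}{1-(1-1/M)^2}=\frac M{2M-1}.$$
The function $\mathbb E_pJ(q;z)$ has gradient $-\mathcal S(q,p)/q$. Its second derivative along $H$ at $(p_0,p_0)$ is $(1-(1-1/M)^2)\sum H^2/p_0$, which is positive for $H\ne0$. Thus $q_M(p)$ is its unique minimizer on $\Pi(a,b)$ when $p$ is near $p_0$. The ergodic theorem and convexity give $\hat q\to q_M(p)$.

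Because $\hat q$ is a fixed point, consistency at a positive $p$ requires $\mathcal S(p,p)=p$. The analytic function $\mathcal S(p,p)-p$ has derivative $-(M-1)/M^2$ times the identity at $p_0$. For $M\ge2$, its zero set therefore has measure zero. □

## 5. Noisy Observations

We return to general trees and observed sets, where the E step no longer separates over edges. Theorems 4 and 5 hold under either observation model.

For an edge $e$, let $H_e(q)$ retain the entries of $\Gamma(q)$ that link the two sides of $e$, with all other entries set to zero. The next lemma implies that, starting from the truth, weakening an edge with $H_e\ne0$ lowers $\Psi$.

**Lemma 5.** *For a positive model, $\mathrm{tr}(\Gamma^{-1}H_e)\le-\|H_e\|_F^2/\|\Gamma\|^2$.*

*Proof.* The matrix $\Gamma_0=\Gamma-H_e$ is block diagonal and positive definite, with $\|\Gamma_0\|\le\|\Gamma\|$ and $\mathrm{tr}(\Gamma_0^{-1}H_e)=0$. From $\Gamma_0^{-1}-\Gamma^{-1}=\Gamma^{-1}H_e\Gamma_0^{-1}$ we obtain
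$$-\mathrm{tr}(\Gamma^{-1}H_e)=\mathrm{tr}(\Gamma^{-1}H_e\Gamma_0^{-1}H_e)\ge\|H_e\|_F^2/\|\Gamma\|^2.\qquad\square$$

**Replicates.** No choice of initialization makes MAP-EM converge to the truth.

**Theorem 4.** *Let $p$ be positive, and suppose that some two observed variables are dependent. There is a fixed neighborhood of $p$ that, with probability tending to one as $M,T\to\infty$, contains no fixed point of MAP-EM.*

*Proof.* Let $q$ be a fixed point in a small neighborhood of $p$. The average of the E-step solutions has the same edge marginals as $q$, and $\partial_h\log q$ is a sum of edge functions. Lemma 1(b) therefore gives $\partial_hF(q)=-\mathbb E_q[\partial_h\log q]=0$ for every $h$.

Put $v=m(q)-m(p)$, so that $w_t=\xi_t/\sqrt M-v$. Since $m$ is linear, there is a direction $h$ with $\partial_hm=v$ and $|h|\le C|v|$. Lemmas 1(b) and 2 give
$$0=v^\top\Gamma(q)^{-1}\big(v-\bar\xi/\sqrt M\big)+O(|v|^3)+|v|\,O_P(M^{-1}).$$
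On a small enough neighborhood, this forces $|v|=O_P((MT)^{-1/2}+M^{-1})=o_P(M^{-1/2})$, uniformly over fixed points.

Now choose an edge $e=(i,j)$ on the path between two dependent observed variables. Let $h$ change $q_{ij}$ at rate $q_iq_j^\top-q_{ij}$ and leave the other edge marginals fixed. This mixes $q$ with the product of its marginals on the two sides of $e$. Thus $\partial_hm=0$ and $\partial_h\Gamma=-H_e$. By Lemmas 1(c) and 2,
$$0=2M\,\partial_hF(q)=\mathrm{tr}\big(\Gamma(q)^{-1}H_e(q)\Gamma(q)^{-1}\Gamma(p)\big)+o_P(1).$$
The trace is continuous in $q$, and is strictly negative at $p$ by Lemma 5. On a small enough neighborhood, this equation fails with probability tending to one. □

The proof depends on the center of the neighborhood only through $m$ and $\Gamma$. When some nodes are hidden, it therefore applies equally at every positive model with the correct observed distribution.

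We next identify the limit of the global optimum, allowing any compact family of positive models.

**Theorem 5.** *Let $\mathcal K$ be a compact set of positive models containing $p$. Put $\mathcal K_0=\{q\in\mathcal K:m(q)=m(p)\}$, and let $M,T\to\infty$.*

*(a) Minimizers of $F$ over $\mathcal K$ approach the set of minimizers of $\Psi$ over $\mathcal K_0$.*

*(b) Minimizers of $F+\frac1{2M}\log\det\Gamma$ over $\mathcal K$ consistently estimate the joint distribution of every observed pair. If $U=V$, they converge to $p$.*

*Proof.* Let $g$ be $0$ or $\log\det\Gamma$, and let $\hat q$ minimize $2MF+g$. For fixed $q\in\mathcal K_0$, Lemmas 1(a) and 2 give $2MF(q)\to\Psi(q)$. Hence $F(\hat q)=O_P(1/M)$.

By Jensen's inequality, $J(\hat q;\bar z)\le F(\hat q)$. The lower bound in Lemma 1(a) then gives $v:=m(\hat q)-m(p)=O_P(M^{-1/2})$. Expanding again,
$$2MF(\hat q)=\Psi(\hat q)+Mv^\top\Gamma(\hat q)^{-1}v+o_P(1).$$
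Thus $(\Psi+g)(\hat q)\le\min_{\mathcal K_0}(\Psi+g)+o_P(1)$. By compactness, $\hat q$ approaches the minimizers of $\Psi+g$ over $\mathcal K_0$.

For (b), the function $\mathrm{tr}(\Gamma^{-1}\Gamma(p))+\log\det\Gamma$ is uniquely minimized at $\Gamma=\Gamma(p)$. Together, $m$ and $\Gamma$ determine all observed pair marginals. □

Part (a) shows that the uncorrected optimum is consistent when the mean counts identify the parameters, since then $\mathcal K_0=\{p\}$. This agrees with the success of Sheldon et al. (2013) on a four-parameter family. The correction in (b) does not involve $\rho$, so it changes only the M step.

For two nodes, both with Poisson counts, (a) has a closed form. Put $\kappa=\alpha/(1+\alpha)$, and add the constant functions to the bases used in Theorem 1. Then $\Gamma(q)=sI_2\oplus(1+s)\Sigma_{\kappa B}$, so Lemma 4 gives the minimizer $\kappa B=(\kappa A)^\sharp$. Provided that $\mathcal K$ contains this model, each singular value of $A$ is mapped by
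$$\sigma\longmapsto\frac{\sigma}{1+\sqrt{1-\kappa^2\sigma^2}}.$$

**A Long Noisy Series.** A single population requires an expansion that is uniform in the number $N=T+1$ of nodes. Let $\mu_Q$ be the stationary distribution of $Q$, and let $\Gamma_Q$ be the matrix $\Gamma$ of the stationary chain on $N$ nodes.

**Lemma 6.** *Let $q$ be a stationary chain whose transition probabilities are at least $\epsilon_0>0$, with Poisson counts at every node. Then*
$$\big|J(q;m(q)+w)-\tfrac12w^\top\Gamma_Q^{-1}w\big|\le C\|w\|_3^3,$$
*and the entries of $\Gamma_Q^{-1}$ decay geometrically in the time lag. All constants depend only on $\epsilon_0$, $L$ and $\alpha$.*

*Proof.* The entries of $\Gamma_Q$ decay geometrically, and $\Gamma_Q\succeq s\epsilon_0I$. Following Combes & Thomas (1973), conjugate $\Gamma_Q$ by $\mathrm{diag}(e^{\theta t})$. For small $|\theta|$, this changes it by $O(|\theta|)$ in operator norm, so the conjugate has a bounded inverse. This proves the decay of $\Gamma_Q^{-1}$, which is consequently bounded on every $\ell^r$.

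For $\|\lambda\|_\infty\le1$, the tilted distribution in (2) is a Markov chain whose transition probabilities are bounded below. Its cumulants decay as in Lemma 2. Thus the third derivatives of $K_q$ decay geometrically in the diameter of their time indices. Taylor's theorem gives
$$K_q(\lambda)=\langle\lambda,m\rangle+\tfrac12\lambda^\top\Gamma_Q\lambda+O(\|\lambda\|_3^3),\qquad\nabla K_q(\lambda)=m+\Gamma_Q\lambda+R(\lambda),$$
where $\|R(\lambda)\|_r\le C\|\lambda\|_\infty\|\lambda\|_r$ for $r=3,\infty$.

Suppose first that $\|w\|_\infty\le\delta$ for a small constant $\delta$. The map $\lambda\mapsto\Gamma_Q^{-1}(w-R(\lambda))$ preserves an $\ell^\infty$ ball of radius $C\delta$. By Brouwer's theorem it has a fixed point there, which satisfies $\nabla K_q(\lambda)=m+w$ and $\|\lambda\|_3\le C\|w\|_3$. Equality in (2) gives the upper bound on $J$. Taking $\lambda=\Gamma_Q^{-1}w$ in (2) gives the lower bound.

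In general, write $w=w'+w''$, where $w''$ retains the times at which $\|w_t\|_\infty>\delta$. Objective (1) is the sum of nonnegative terms
$$D(\rho_1\|\mu_Q)+\sum_tD\big(\rho_{t,t+1}\|\mathrm{diag}(\rho_t)Q\big)+\sum_t\ell(z_t,\rho_t).$$
Take an optimum for either $m+w$ or $m+w'$. At each retained time, replace $\rho_t$ by $\mu_Q$ and the adjacent edge tables by products of their margins. This gives a solution for the other observation at an extra cost of at most $C(1+|w_t|^2)$ per retained time. So the two values of $J$ differ by $O(\|w''\|_3^3)$. The two quadratic forms differ by $O(\|w''\|_1+\|w''\|_2^2)$, which is also $O(\|w''\|_3^3)$. □

For a series, MAP-EM is coordinate descent for $F(Q)$, defined as $J/N$ minimized over the initial distribution.

**Theorem 6.** *Consider a stationary series with Poisson noise, where $P$ is positive and its rows are not all equal. There is a $\delta>0$ such that, as $M\to\infty$ and $T/M\to\infty$, with probability tending to one no minimizer of $F$ lies within $\delta$ of $P$.*

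*Proof.* For $Q$ bounded below, fixing the initial distribution at $\mu_Q$ changes $2MF(Q)$ by $O(M/N)=o(1)$. We may therefore use Lemma 6.

Let $\xi$ stack the vectors $\xi_t$. By Lemma 2, $\|\xi\|_3^3=O_P(N)$. For fixed positive $Q$, the same lemma and the decay of $\Gamma_Q^{-1}$ show that $\xi^\top\Gamma_Q^{-1}\xi$ has variance $O(N)$. Its mean is $\mathrm{tr}(\Gamma_Q^{-1}\Gamma_P)$.

We first bound $F$ from below near $P$. Fix $\eta\in(0,1/2)$. The blocks of $\Gamma_Q$ are continuous in $Q$ and decay uniformly. Hence there is a $\delta$, independent of $N$, such that $|Q-P|\le\delta$ implies $\Gamma_Q^{-1}\succeq(1-\eta)\Gamma_P^{-1}$. Put $v=\mu_Q-\mu$ and $u=\sqrt M(v,\dots,v)$. Uniformly over these $Q$,
$$2MF(Q)\ge\frac{1-\eta}N(\xi-u)^\top\Gamma_P^{-1}(\xi-u)-CM|v|^3-o_P(1).$$
Here $\xi^\top\Gamma_P^{-1}\xi/N\to L$ and $u^\top\Gamma_P^{-1}u/N\ge cM|v|^2$. The cross term is linear in $v\in\mathbb R^L$, and computing its variance shows that it is $O_P(N^{-1/2})\sqrt M|v|$ uniformly. After decreasing $\delta$, the term $cM|v|^2$ absorbs both the cubic term and the cross term, up to $o_P(1)$. Thus
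$$\inf_{|Q-P|\le\delta}2MF(Q)\ge(1-\eta)L-o_P(1).\tag{11}$$

Next put $P_r=rP+(1-r)\mathbf 1\mu^\top$. This chain has stationary distribution $\mu$, and its lag-$j$ covariance is $r^j$ times that of $P$. Hence
$$2MF(P_r)=\phi_N(r)+o_P(1),\qquad\phi_N(r)=\tfrac1N\mathrm{tr}(\Gamma_{P_r}^{-1}\Gamma_P).$$
We have $\phi_N(1)=L$. Also $|\phi_N''|\le C$ on $[0,1]$, because the inverse and the first two derivatives of $\Gamma_{P_r}$ are bounded in operator norm.

The derivative of $\Gamma_{P_r}$ at $r=1$ is $\sum_eH_e$, and each $H_e$ contains the nonzero lag-one block. Lemma 5 gives
$$\phi_N'(1)=-\frac1N\sum_e\mathrm{tr}(\Gamma_P^{-1}H_e)\ge c.$$
So some fixed $r<1$ and $c'>0$ satisfy $\phi_N(r)\le L-c'$ for all $N\ge2$. Taking $\eta<c'/L$ in (11) completes the proof. □

## 6. Evaluation

We ran no simulations. Instead we compare formula (4) with a published experiment and work out one example.

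**A Published Estimate.** Mascherpa et al. (2025, Eqs. 16–17) ran iteration (3), with inexact inner steps, on a five-state chain with $M=100$ and $T=2000$. Table 1 shows their true matrix, their estimate averaged over repetitions, and $P^\sharp$. Their estimate differs from $P$ by as much as 0.13. It differs from $P^\sharp$ by less than 0.01 in every entry, although the formula has no free parameters.

*Table 1. The estimate of Mascherpa et al. and the predicted limit, to two decimals.*

| Row | True $P$ | Reported estimate | Predicted $P^\sharp$ |
|---|---|---|---|
| 1 | .48 .50 .00 .02 .00 | .39 .37 .07 .11 .06 | .39 .37 .07 .12 .05 |
| 2 | .33 .27 .00 .40 .00 | .30 .23 .08 .32 .07 | .29 .23 .08 .32 .07 |
| 3 | .00 .00 .00 .54 .46 | .08 .05 .10 .41 .35 | .08 .05 .10 .41 .35 |
| 4 | .26 .00 .45 .29 .00 | .24 .06 .34 .27 .09 | .24 .07 .34 .27 .09 |
| 5 | .00 .00 .51 .00 .49 | .08 .04 .39 .12 .37 | .08 .04 .39 .12 .37 |

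**Spurious Long Flights.** Suppose each bird on a cycle of $L$ cells either stays or advances one cell, with equal probability. By (4), the Fourier multiplier of $P^\sharp$ is
$$\varphi(\omega)=\frac{1+e^{i\omega}}{2(1+\sin(\omega/2))},\qquad0\le\omega\le2\pi.$$
As $L\to\infty$, the learned probability of a displacement $d$ tends to the $d$th Fourier coefficient of $\varphi$. The periodic extension of $\varphi$ is smooth except at $0$, where its derivative jumps by $-1$. Integration by parts shows that the coefficient is asymptotic to $1/(2\pi d^2)$ as $d\to\pm\infty$. Birds that never move backward, and never move more than one cell, are thus learned to make Cauchy-tailed flights in both directions.

## 7. Conclusion

We determined the limit of MAP-EM for exactly observed trees and stationary chains. It is an explicit, invertible transformation of the truth. For generic chains started away from equilibrium, consistency is lost once the number of snapshots is comparable to the population size. Inconsistency persists under Poisson noise, both for replicates and for a single long series. In the noisy case our closed form covers only two nodes, and Theorems 5 and 6 concern global minimizers. Whether the iteration always reaches those minimizers remains open.
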